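\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{Corollary}[theorem]{Corollary}
\newtheorem{Lemma}[theorem]{Lemma}
\newtheorem{Definition}[theorem]{Definition}
\newtheorem{Remark}[theorem]{Remark}
\newtheorem{Example}[theorem]{Example}
\newtheorem{Assumption}[theorem]{Assumption}

\newcommand{\T}{\mathbb{T}}
\newcommand{\Ps}{P_{\mathrm s}}
\newcommand{\Pa}{P_{\mathrm a}}
\newcommand{\Pf}{P^{\mathrm f}}
\newcommand{\PL}{P_{\mathrm L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\iu}{\mathrm{i}}
\DeclareMathOperator{\spec}{sp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Landau's Constants and the Gain Margin of the Terminal Cost in Unconstrained Receding Horizon Linear Quadratic Control}
\author{Claude}
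\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider unconstrained, stabilizable and strictly pre-dissipative linear quadratic problems in discrete time. We ask how far the terminal cost can be moved from the stabilizing Riccati solution towards the antistabilizing one, or towards the negative of any quadratic storage function, before receding horizon control fails for some plant. At horizon $N$, the fraction of the way that is safe for all plants is $\pi^2/(2+2L_{N-1})^2+O(\log^{-4}N)\sim\pi^4/(4\log^2N)$, where $L_n$ are Landau's constants from the theory of bounded power series. The fraction that is safe at all horizons for all plants of order at most $d$ is asymptotic to $\pi^4/(4\log^2d)$. If one starts from an arbitrary quadratic Lyapunov terminal cost instead, the margin at horizon $N$ is exactly $1/(N+1)$.
\end{abstract}

\section{Introduction}

A receding horizon controller plans over $N$ steps, applies the first planned input, and then plans again. Its stability depends on the horizon and on the terminal cost, and two kinds of guarantee are common. A terminal cost that satisfies a Lyapunov decrease condition works for every horizon \cite{Mayne}. A cruder terminal cost may work once the horizon exceeds a bound that depends on the plant \cite{KZG}.

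For strictly pre-dissipative linear quadratic problems, Zanon and Gr\"une \cite{ZG} determined how crude the terminal cost may be. Let $\Ps$ and $\Pa$ be the stabilizing and the antistabilizing solution of the algebraic Riccati equation. They show that every terminal cost matrix $\Pf\succ\Pa$ is stabilizing for long horizons, and they provide a substitute for $\Pa$ when it does not exist. Their proof passes through the segment
\begin{equation}\label{eq:segment}
\Pf=\Pa+\alpha(\Ps-\Pa),\qquad 0<\alpha\le1,
\end{equation}
from which the Riccati iteration increases monotonically to $\Ps$.

At $\alpha=1$ every horizon is stabilizing, and at $\alpha=0$ none is. This suggests the question of the present paper: which values of $\alpha$ guarantee stability at a given horizon, whatever the plant? For a positive semidefinite stage cost one can likewise ask by which factor the usual terminal cost $\Ps$ may be scaled down. We treat both cases together and call the largest safe value of $1-\alpha$ the \emph{gain margin of the terminal cost}.

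For $N=1$ the margin is $1/2$. Since each Riccati step brings the cost-to-go closer to $\Ps$, one might expect the margin to grow with $N$. We prove that it tends to zero, but only like
\[
\frac{\pi^4}{4\log^2N}.
\]
The same law holds, with the plant order in place of $N$, if stability is required at all horizons. Thus no $\alpha<1$ is safe for all plants and horizons, and yet $\alpha=0.88$ is safe for all plants and all $N\le1000$. The slow decay is special to $\Ps$: for general quadratic Lyapunov terminal costs the margin is $1/(N+1)$.

The logarithm comes from Landau's theorem \cite{Landau} on the partial sums of a bounded power series. We describe the closed-loop eigenvalues by a pair of polynomials which acts as a nonlinear partial sum of a transfer function. We then prove a version of Landau's inequality for this pair and show that it is nearly attained.

Section~\ref{sec:statement} formulates the problem. Section~\ref{sec:prelim} develops the tools, and Section~\ref{sec:main} contains the stability and instability theorems. Section~\ref{sec:known} compares them with earlier work, Section~\ref{sec:num} gives numerical values, and Section~\ref{sec:concl} concludes.

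\section{Problem Statement}\label{sec:statement}

Consider the system $x_{k+1}=Ax_k+Bu_k$, with $x_k\in\mathbb R^{n_x}$ and $u_k\in\mathbb R^{n_u}$, and the cost
\begin{equation}\label{eq:cost}
J(x_0,\mathbf u)=\sum_{k=0}^{N-1}\ell(x_k,u_k)+x_N^\top\Pf x_N .
\end{equation}
There are no state or input constraints. The stage cost $\ell$ is a possibly indefinite quadratic form in $(x,u)$ with matrix $H$, whose lower right block is $R$. When $J$ is strictly convex in $\mathbf u$, the first optimal input is $-K_Nx_0$ and the closed-loop matrix is $A-BK_N$.

Write $x_+=Ax+Bu$. For symmetric $\Lambda$, let $H_\Lambda$ be the matrix of the rotated cost $\ell(x,u)+x^\top\Lambda x-x_+^\top\Lambda x_+$.

\begin{Assumption}\label{ass}
The pair $(A,B)$ is stabilizable, and the problem is strictly $(x,u)$-pre-dissipative: $H_{\Lambda_0}\succ0$ for some symmetric $\Lambda_0$.
\end{Assumption}

A symmetric $P$ solves the discrete algebraic Riccati equation (DARE), with gain $K$, if $R+B^\top PB$ is invertible and
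\begin{multline}\label{eq:dare}
\ell(x,u)+x_+^\top Px_+-x^\top Px\\
=(u+Kx)^\top(R+B^\top PB)(u+Kx)
\end{multline}
for all $x,u$. Standard theory \cite{AM}, applied to $H_{\Lambda_0}$, gives a solution $\Ps$ with $A_{\mathrm s}:=A-BK_{\mathrm s}$ Schur stable and $R_{\mathrm s}:=R+B^\top\Ps B\succ0$. A solution $\Pa$ is antistabilizing if all eigenvalues of $A-BK_{\mathrm a}$ have modulus greater than one.

We study the terminal costs
\begin{equation}\label{eq:terminal}
\Pf=\alpha\Ps-(1-\alpha)\Lambda,\qquad H_\Lambda\succeq0,\quad 0<\alpha\le1,
\end{equation}
and we use throughout the parameter
\[
\gamma:=\sqrt{(1-\alpha)/\alpha}.
\]
By \cite[Section III]{ZG}, one may take $\Lambda=-\Pa$ when $\Pa$ exists, which gives \eqref{eq:segment}. For controllable systems one may also take $\Lambda=-\bar P_{\mathrm s}$, where $\bar P_{\mathrm s}$ is the stabilizing solution of the reverse Riccati equation. If $H\succeq0$, then $\Lambda=0$ gives $\Pf=\alpha\Ps$.

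\begin{Example}\label{ex:energy}
Let $n_u=1$ and $\ell(x,u)=u^2$. Let $(A,B)$ be controllable, with all eigenvalues of $A$ of modulus greater than one. We call this a \emph{minimum energy problem}. The matrix $Z=\sum_{k\ge1}(A^{-k})^\top A^{-k}$ satisfies $A^\top ZA-Z=I$, so rotation by $\Lambda_0=-\epsilon Z$ gives
\[
u^2+\epsilon\big(|x|^2+2uB^\top ZAx+u^2B^\top ZB\big).
\]
This is positive definite for small $\epsilon>0$, and Assumption~\ref{ass} holds. Moreover $\Pa=0$, so \eqref{eq:segment} reads $\Pf=\alpha\Ps$.

For $A=\operatorname{diag}(1.1,-2)$, $B=(1,1)^\top$ and $\alpha=1/2$, the closed loop is stable for $N=1$, unstable for $N=2$ and stable again for $N=3$; see Section~\ref{sec:num}. $\hfill\square$
\end{Example}

\begin{Definition}
Consider all problems satisfying Assumption~\ref{ass} and \eqref{eq:terminal}. Let $\alpha_N$ be the supremum of those $\alpha$ for which $A-BK_N$ fails to be Schur stable for some such problem, of any dimension. Let $\bar\alpha_d$ be the corresponding supremum over all horizons and all such problems with $n_x\le d$.
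\end{Definition}

The margins $1-\alpha_N$ and $1-\bar\alpha_d$ will be expressed through Landau's constants
\[
L_n:=\sum_{k=0}^nc_k^2,\qquad c_k:=4^{-k}\binom{2k}{k}.
\]
Wallis' inequalities
\begin{equation}\label{eq:wallis}
\frac1{\pi(k+\frac12)}\le c_k^2\quad(k\ge0),\qquad c_k^2\le\frac1{\pi k}\quad(k\ge1)
\end{equation}
give $L_n=\frac1\pi\log(n+1)+O(1)$. For $L\ge1$, let $\tau(L)$ be the positive solution of
\[
L\tau+\arctan\tau=\pi/2,
\]
and put $\tau_N:=\tau(L_{N-1})$. Then
\begin{equation}\label{eq:tau}
0<\tau(L)-\frac{\pi}{2(1+L)}=O(L^{-4}),\qquad \tau(L)<\frac\pi{2L}.
\end{equation}

\section{Preliminary Results}\label{sec:prelim}

From now on $n:=N-1$. Integrals over the unit circle $\T$ use normalized arc length. For a function $f$ on $\T$, $[f]_k$ is its $k$th Fourier coefficient and $f^*$ is its pointwise conjugate transpose. We write $\spec f\ge m$ if $[f]_k=0$ for $k<m$, and $\spec f\le m$ if $[f]_k=0$ for $k>m$.

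\subsection{Reduction to a Stable Plant}

We first trade the terminal cost for an output penalty.

\begin{Lemma}\label{lem:reduction}
Let Assumption~\ref{ass} and \eqref{eq:terminal} hold, and set
\[
v=R_{\mathrm s}^{1/2}(u+K_{\mathrm s}x),\qquad w=H_\Lambda^{1/2}\begin{bmatrix}x\\u\end{bmatrix}.
\]
The system with input $v$ and output $w$ has state matrix $A_{\mathrm s}$, and its transfer function satisfies $\Theta^*\Theta=I$ on $\T$. Moreover,
\[
J(x_0,\mathbf u)=x_0^\top\Pf x_0+\alpha\sum_{k=0}^{n}\big(|v_k|^2+\gamma^2|w_k|^2\big).
\]
In particular, $J$ is strictly convex in $\mathbf u$.
\end{Lemma}
\begin{IEEEproof}
By \eqref{eq:dare} and the definition of $H_\Lambda$,
\begin{align*}
|v|^2&=\ell(x,u)+x_+^\top\Ps x_+-x^\top\Ps x,\\
|w|^2&=\ell(x,u)-x_+^\top\Lambda x_++x^\top\Lambda x.
\end{align*}
Adding these with weights $\alpha$ and $1-\alpha$ and summing over $k$ gives the formula for $J$. Subtracting them and summing over all $k\ge0$, for $x_0=0$ and square summable $v$, gives $\sum|w_k|^2=\sum|v_k|^2$.
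\end{IEEEproof}

It therefore suffices to study receding horizon control for
\begin{equation}\label{eq:reduced}
\begin{gathered}
\min_{v_0,\dots,v_n}\ \sum_{k=0}^n\big(|v_k|^2+|y_k|^2\big),\\
x_{k+1}=\hat Ax_k+\hat Bv_k,\qquad y_k=\hat Cx_k+\hat Dv_k,
\end{gathered}
\end{equation}
with $\hat A$ Schur stable and $y_k\in\mathbb R^{n_y}$. Let $G(z)=\sum_{k\ge0}G_kz^{-k}$ be the transfer function from $v$ to $y$. For $y=\gamma w$ we have $G=\gamma\Theta$, and the closed-loop matrix of \eqref{eq:reduced} is $A-BK_N$.

\subsection{The Closed-Loop Eigenvalues}

Among the pairs of polynomials of degree at most $n$ with values in $\mathbb C^{n_u}\times\mathbb C^{n_y}$, define the subspaces
\begin{align*}
\cE&:=\{(p,q):\spec(p+G^*q)\ge n+1,\ \spec(q-Gp)\le0\},\\
\cF&:=\{(a,b):\spec(a+G^*b)\ge n,\ \spec(b-Ga)\le-1\}.
\end{align*}

\begin{Lemma}\label{lem:eig}
A number $\lambda$ with $|\lambda|\ge1$ is a closed-loop eigenvalue for \eqref{eq:reduced} if and only if $q(\lambda)=G(\lambda)p(\lambda)$ for some nonzero $(p,q)\in\cE$.
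\end{Lemma}
\begin{IEEEproof}
With $v_N:=0$ and $y_N:=0$, the formulas
\[
[p]_{n-k}=v_k-\lambda^{-1}v_{k+1},\qquad [q]_{n-k}=y_k-\lambda^{-1}y_{k+1}
\]
define a bijection between complex sequences $(v_k,y_k)_{k=0}^n$ and polynomial pairs. Under it, $p(\lambda)=\lambda^nv_0$ and $q(\lambda)=\lambda^ny_0$.

Put $o_k=v_k+\sum_{i=0}^{n-k}G_i^\top y_{k+i}$ and $o_N=0$. Then $[p+G^*q]_{n-k}=o_k-\lambda^{-1}o_{k+1}$. The first condition in $\cE$ thus means $o_0=\dots=o_n=0$, which is the optimality condition of \eqref{eq:reduced}. The second condition means that $(y_k-\lambda^{-1}y_{k+1})_{k<n}$ is the response to $(v_k-\lambda^{-1}v_{k+1})_{k<n}$ from the zero state.

Given $v$, the only initial state with $x_1=\lambda x_0$ is $x_0=(\lambda I-\hat A)^{-1}\hat Bv_0$. The resulting output satisfies the second condition and starts with $G(\lambda)v_0$, and these two properties determine it. Hence the pairs in $\cE$ with $q(\lambda)=G(\lambda)p(\lambda)$ correspond exactly to the optimal trajectories with $x_1=\lambda x_0$. For such a trajectory, $(v,y)\ne0$ if and only if $x_0\ne0$.
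\end{IEEEproof}

\begin{Lemma}\label{lem:structure}
Every element of $\cE$ or $\cF$ has constant norm on $\T$. For each $\zeta\in\T$, the spaces of values $\cE(\zeta)$ and $\cF(\zeta)$ are orthogonal complements. If $G=t\Theta$, then $\cE$ has a basis depending smoothly on $t\in\mathbb R$.
\end{Lemma}
\begin{IEEEproof}
The matrix function
\[
\Omega=\begin{bmatrix}0&G^*\\-G&0\end{bmatrix}
\]
is skew-Hermitian. Let $T\psi$ be the truncation of $\psi+\Omega\psi$ to the frequencies $0,\dots,n$. On polynomial pairs, $T$ is the identity plus a skew-adjoint operator, so it is invertible. We have
\[
\cE=T^{-1}\{(0,\eta):\eta\in\mathbb C^{n_y}\},\quad
\cF=T^{-1}\{(z^n\xi,0):\xi\in\mathbb C^{n_u}\}.
\]
This gives the smooth basis, as well as $\dim\cE=n_y$ and $\dim\cF=n_u$.

For any two pairs we have on $\T$
\begin{subequations}
\begin{align}
a^*p+b^*q&=a^*(p+G^*q)+(b-Ga)^*q\label{eq:id1}\\
&=(a+G^*b)^*p+b^*(q-Gp).\label{eq:id2}
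\end{align}
\end{subequations}
If $(a,b)=(p,q)$ lies in $\cE$ or in $\cF$, then \eqref{eq:id1} shows that the real function $|p|^2+|q|^2$ has $\spec\ge0$. It is therefore constant, and evaluation at $\zeta$ is injective on both spaces. If $(a,b)\in\cF$ and $(p,q)\in\cE$, then \eqref{eq:id1} has $\spec\ge1$ and \eqref{eq:id2} has $\spec\le0$, so both vanish. Counting dimensions completes the proof.
\end{IEEEproof}

We call an element of $\cE$ or $\cF$ \emph{normalized} if its norm on $\T$ is one.

\subsection{A Nonlinear Version of Landau's Inequality}

We recall Landau's device. For fixed $\zeta\in\T$ write $\Sigma f:=\sum_{k=0}^n[f]_k\zeta^k$. If $\spec f\ge0$ and $\kappa$ is a polynomial, then
\begin{equation}\label{eq:kernel}
\zeta^n\int f(z)z^{-n}\kappa(\bar\zeta z)^2=\sum_{i=0}^n[\kappa^2]_i[f]_{n-i}\zeta^{n-i}.
\end{equation}
Let $\kappa_n(z):=\sum_{k=0}^nc_kz^k$, the Taylor polynomial of $(1-z)^{-1/2}$. Then $[\kappa_n^2]_i=1$ for $0\le i\le n$, so for $\kappa=\kappa_n$ the right side of \eqref{eq:kernel} is $\Sigma f$. Since $\int|\kappa_n|^2=L_n$, this proves Landau's inequality $|\Sigma f|\le L_n\|f\|_\infty$.

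For $G=0$ we have $\cE(\zeta)=\{0\}\times\mathbb C^{n_y}$. The next theorem bounds the angle by which this space turns as $G$ grows.

\begin{theorem}\label{thm:angle}
Let $G=\gamma\Theta$, where $\Theta$ is the transfer function of a Schur stable system of order $n_x$ and $\|\Theta\|_\infty\le1$. Suppose that either
\begin{itemize}
\item[(a)] $L=L_n$, or
\item[(b)] $L=L_{n_x}+2$ and $\gamma\le1/2$.
\end{itemize}
If $\gamma L\le\pi/2$, then every normalized $(p,q)\in\cE$ satisfies $|q(\zeta)|\ge\cos(\gamma L)$ for all $\zeta\in\T$.
\end{theorem}
\begin{IEEEproof}
Fix $\zeta$. For $t\in[0,\gamma]$ let $\cE_t,\cF_t$ be the spaces belonging to $t\Theta$, and let the columns of $\Psi_t$ be a smooth basis of $\cE_t$. We seek $\psi_t=\Psi_t\eta(t)$ such that $\psi_\gamma$ is the given pair and $\Psi_t(\zeta)^*\dot\psi_t(\zeta)=0$. As $\Psi_t(\zeta)$ has full column rank, this is a linear differential equation for $\eta$, which is solvable on $[0,\gamma]$.

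By Lemma~\ref{lem:structure}, each $\psi_t$ is normalized and $\dot\psi_t(\zeta)\in\cF_t(\zeta)$. The curve $\psi_t(\zeta)$ lies on the unit sphere and starts in $\{0\}\times\mathbb C^{n_y}$. It suffices to show that its length is at most $\gamma L$.

Fix $t$, and from here on write $\psi_t=(p,q)$ and $G=t\Theta$. There is a normalized $(a,b)\in\cF_t$ such that $\omega:=a^*\dot p+b^*\dot q$ satisfies $|\omega(\zeta)|=|\dot\psi_t(\zeta)|$. Differentiating the conditions that define $\cE_t$ gives
\[
\spec(\dot p+G^*\dot q+\Theta^*q)\ge n+1,\quad \spec(\dot q-G\dot p-\Theta p)\le0.
\]
Applying \eqref{eq:id1} and \eqref{eq:id2} to $(a,b)$ and $(\dot p,\dot q)$, we obtain
\[
\spec(\omega+a^*\Theta^*q)\ge1,\qquad \spec(\omega-b^*\Theta p)\le0.
\]
These two relations determine all Fourier coefficients of $\omega$. Put
\[
f:=z^na^*\Theta^*q,\qquad h:=z^{n+1}p^*\Theta^*b.
\]
Both functions have $\spec\ge0$, and
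\[
\omega(\zeta)=-\zeta^{-n}\Sigma f+\zeta^{n+1}\overline{\Sigma h}.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:fh}
|f|+|h|\le|a||q|+|b||p|\le1\quad\text{on }\T.
\end{equation}
Hence \eqref{eq:kernel} with $\kappa=\kappa_n$ gives $|\omega(\zeta)|\le|\Sigma f|+|\Sigma h|\le L_n$. This proves case (a).

For case (b) we use the Dirichlet seminorm
\[
\cD(\varphi)^2:=\sum_k|k|\,|[\varphi]_k|^2=\iint\frac{|\varphi(z)-\varphi(z')|^2}{|z-z'|^2},
\]
with the Frobenius norm for matrices. The number $\cD(\Theta)$ is the Frobenius norm of the block Hankel matrix of $\Theta$. This matrix has rank at most $n_x$ and operator norm at most one, so $\cD(\Theta)\le\sqrt{n_x}$.

Let $\varphi$ be $(p,q)$ or $z^{-n}(a,b)$. By the definitions of $\cE_t$ and $\cF_t$, the functions $\varphi$ and $\varphi+\Omega\varphi$ have no nonzero frequency in common. They are thus orthogonal for the form associated with $\cD$. Writing $\Delta\varphi=\varphi(z)-\varphi(z')$, we have
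\[
\Delta(\Omega\varphi)=\Omega(z)\Delta\varphi+(\Delta\Omega)\varphi(z'),
\]
and $\re\big((\Delta\varphi)^*\Omega(z)\Delta\varphi\big)=0$. Since $|\varphi|=1$ and $\|\Delta\Omega\|=t\|\Delta\Theta\|$, it follows that $\cD(\varphi)^2\le t\,\cD(\varphi)\cD(\Theta)$. Hence $\cD(\varphi)\le t\sqrt{n_x}$.

The functions $f=(z^{-n}a)^*\Theta^*q$ and $\tilde h:=z^{2n+1}\bar h=(z^{-n}b)^*\Theta p$ are products of three factors bounded by one. The double integral formula therefore gives
\begin{equation}\label{eq:dir}
\cD(f),\ \cD(\tilde h)\le(1+2t)\sqrt{n_x}.
\end{equation}
Now let $M=\lceil N/(n_x+1)\rceil$ and
\[
\kappa(z)=M^{-1/2}(1+z+\dots+z^{M-1})\,\kappa_{n_x}(z^M).
\]
Then $\int|\kappa|^2=L_{n_x}$. Up to order $n$, $\kappa^2$ agrees with $(1-z^M)/(M(1-z)^2)$, so $[\kappa^2]_i=\min\{(i+1)/M,1\}$ for $0\le i\le n$. By \eqref{eq:kernel} and \eqref{eq:fh},
\[
|\omega(\zeta)|\le L_{n_x}+\sum_{i=0}^{M-2}\Big(1-\frac{i+1}M\Big)\big(|[f]_{n-i}|+|[\tilde h]_{n+1+i}|\big).
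\]
The sum is empty if $M=1$. Otherwise the squares of its weights add up to at most $(M-1)/3$, and all its frequencies are at least $N-M+1>n_x(M-1)$. The Cauchy--Schwarz inequality and \eqref{eq:dir} yield
\[
|\omega(\zeta)|\le L_{n_x}+\tfrac2{\sqrt3}(1+2t).
\]
The length of the curve is thus at most $\gamma\big(L_{n_x}+\frac2{\sqrt3}(1+\gamma)\big)$, which is at most $\gamma L$ for $\gamma\le1/2$.
\end{IEEEproof}

\subsection{Almost Extremal Polynomials}

We now show that the angle $\gamma L_n$ can nearly be reached. The $c_k$ are positive and strictly decreasing, so $\kappa_n$ has no zeros in the closed unit disc by the Enestr\"om--Kakeya theorem. Landau's extremal function
\[
\cB(z):=z^n\kappa_n(1/z)/\kappa_n(z)
\]
is thus analytic in the disc, and $|\cB|=1$ on $\T$. Put $\beta_j:=[\cB]_{n-j}$ for $0\le j\le n$.

\begin{Lemma}\label{lem:beta}
We have $\sum\beta_j=L_n$ and $\sum\beta_j^2\le1$. Moreover,
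\[
\beta_j=\frac1{\pi(j+\frac12)}+\varepsilon_j,\qquad\varepsilon_j\ge0,\qquad\sum\varepsilon_j\le1.
\]
\end{Lemma}
\begin{IEEEproof}
The first claim is \eqref{eq:kernel} with $f=\cB$, $\kappa=\kappa_n$ and $\zeta=1$. The second follows from Parseval's identity. Up to order $n$, $1/\kappa_n$ agrees with $\sqrt{1-z}=\sum c_iz^i/(1-2i)$. Hence, with $k=n-j$,
\[
\beta_j=\sum_{i=0}^k\frac{c_ic_{j+i}}{1-2i}=\frac{2j+2k+1}{2j+1}\,c_kc_{j+k}.
\]
The last equality follows by induction on $k$ from $2kc_k=(2k-1)c_{k-1}$. Thus $\beta_j\ge(n+\frac12)c_n^2/(j+\frac12)$, and \eqref{eq:wallis} gives $\varepsilon_j\ge0$. Finally, by the first claim and \eqref{eq:wallis},
\[
\sum\varepsilon_j=\sum_{k=0}^n\Big(c_k^2-\frac1{\pi(k+\frac12)}\Big)\le1-\frac2\pi+\frac\pi{12}<1.
\]
\end{IEEEproof}

The point of the next lemma is that its constants do not depend on $n$.

\begin{Lemma}\label{lem:extremal}
There are absolute constants $t_0\in(0,1)$ and $C_1>0$ with the following property. For all $n\ge0$ and $0<t\le t_0$ there exist real polynomials $p,q$ of degree at most $n$, and a real rational function $g$ without poles in the closed unit disc, such that
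\begin{itemize}
\item[(i)] $|p|^2+|q|^2=1$ on $\T$, $p(0)>0$ and $q(0)>0$;
\item[(ii)] $p(1)=\sin(tL_n)$ and $q(1)=\cos(tL_n)$;
\item[(iii)] $\spec(p-gq)\ge n+1$ and $\|g\|_\infty\le t+C_1t^3$.
\end{itemize}
\end{Lemma}
\begin{IEEEproof}
Let $\theta_j=t\beta_j$, $p_{-1}=0$, $q_{-1}=1$ and
\begin{align*}
p_j&=q_{j-1}\sin\theta_j+zp_{j-1}\cos\theta_j,\\
q_j&=q_{j-1}\cos\theta_j-zp_{j-1}\sin\theta_j.
\end{align*}
Then $(p,q):=(p_n,q_n)$ satisfies (i) and (ii). We construct $g$ in four steps, in which all implied constants are absolute.

\emph{Step 1: a product of rotations.} Let $z=e^{\iu\vartheta}$. By symmetry and continuity, it suffices to prove estimates on $\T$ for $0<\vartheta\le\pi$. Put $\phi_j=(j+\frac12)\vartheta$, $e_j=e^{\iu\phi_j}$ and
\[
U_j=q_j^2+e_j^2\bar p_j^{\,2},\quad w_j=2\im(\bar e_jp_jq_j),\quad r_j=\im(\bar e_jU_{j-1}).
\]
The real part of $\bar e_jU_j$ is that of $\bar e_j(q_j^2+p_j^2)$, and its imaginary part is that of $\bar e_j(q_j^2-p_j^2)$. The same holds for $\bar e_jU_{j-1}$ with $(zp_{j-1},q_{j-1})$ in place of $(p_j,q_j)$. Substituting the recursion gives
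\begin{align*}
\re(\bar e_jU_j)&=\re(\bar e_jU_{j-1}),\\
\im(\bar e_jU_j)&=r_j\cos2\theta_j-w_{j-1}\sin2\theta_j,\\
w_j&=r_j\sin2\theta_j+w_{j-1}\cos2\theta_j.
\end{align*}
So $(U_j,w_j)\in\mathbb C\times\mathbb R$ arises from $(U_{j-1},w_{j-1})$ by a rotation through $2\theta_j$ about the axis $(e_j,0)$, starting from $(U_{-1},w_{-1})=(1,0)$. It is a unit vector that moves by at most $2\theta_j$ in step $j$, and
\begin{align}
w_j-w_{j-1}&=2\theta_jr_j+O(\theta_j^2|w_{j-1}|+\theta_j^3),\label{eq:dw}\\
U_j-U_{j-1}&=-2\iu\theta_je_jw_{j-1}+O\big(\theta_j^2(|r_j|+|w_{j-1}|)\big).\label{eq:dU}
\end{align}
With $X_j:=\sum_{i=0}^j\beta_i\bar e_i(U_{i-1}-1)$, we claim that for all $j\le n$
\begin{equation}\label{eq:claim}
w_j=O(t),\qquad U_j-1=O(t^2),\qquad X_j=O(t^2).
\end{equation}
Let $m\in\{-1,\dots,n\}$ be the largest index with $\phi_m\le1$.

\emph{Step 2: the range $0\le j\le m$.} Lemma~\ref{lem:beta} gives $\sum_{i=0}^j\beta_i\phi_i\le2\phi_j$. The $i$th rotation moves the point $(1,0)$ by at most $2\theta_i\phi_i$. Hence $|(U_j,w_j)-(1,0)|\le4t\phi_j$, and $r_j=O(\phi_j)$. By \eqref{eq:dU}, $U_j-U_{j-1}=O(t^2\beta_j\phi_j)$. Summing once gives $U_j-1=O(t^2\phi_j)$, and summing again gives $X_j=O(t^2\phi_j)$. This proves \eqref{eq:claim} for $j\le m$.

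\emph{Step 3: the range $j>m$.} If a complex sequence $(\xi_i)_{i=m}^n$ satisfies $|\xi_i|\le\delta$ and $|\xi_i-\xi_{i-1}|\le\delta\beta_i$, then
\begin{equation}\label{eq:osc}
\sum_{i=m+1}^j\beta_ie_i^{\pm1}\xi_{i-1}=O(\delta).
\end{equation}
Indeed, the terms $\varepsilon_i$ of Lemma~\ref{lem:beta} contribute at most $\delta$. For the rest, put $Y_i=\sum_{l=i}^je_l^{\pm1}/(\pi(l+\frac12))$. Sums of consecutive $e_l^{\pm1}$ are bounded by $\pi/\vartheta$, so Abel's inequality gives $|Y_i|\le1/\phi_i$. Summation by parts turns the rest into
\[
Y_{m+1}\xi_m+\sum_{i=m+1}^{j-1}Y_{i+1}(\xi_i-\xi_{i-1}).
\]
This is $O(\delta)$, because $\phi_{m+1}>1$ and
\[
\sum_{i>m}\frac{\beta_i}{\phi_i}\le1+\frac1{\pi\vartheta}\sum_{i>m}\frac1{(i+\frac12)^2}\le1+\frac3{\pi\phi_{m+1}}<2.
\]

We apply \eqref{eq:osc} three times, and use $\sum\theta_j^2\le t^2$ for the remainders. With $\xi=U$ and $\delta=2$, summing \eqref{eq:dw} gives $w_j=O(t)$. With $\xi=w$ and $\delta=O(t)$, summing \eqref{eq:dU} then gives $U_j-1=O(t^2)$. Now \eqref{eq:dU} also shows that $U_j-U_{j-1}=O(t^2\beta_j)$. So we may take $\xi=U-1$ and $\delta=O(t^2)$, which gives $X_j=O(t^2)$. This proves \eqref{eq:claim}.

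\emph{Step 4: the function $g$.} Summing \eqref{eq:dw} over all $j$ and using \eqref{eq:claim}, we get
\[
w_n=-2t\sum_{j=0}^n\beta_j\sin\phi_j+O(t^3).
\]
On $\T$, the functions
\[
U_n=q^2+z^{2n+1}\bar p^{\,2},\qquad W:=\iu e_nw_n=pq-z^{2n+1}\bar p\,\bar q
\]
are real polynomials in $z$, and $pU_n-qW=z^{2n+1}\bar p$ has $\spec\ge n+1$. For $t_0$ small, \eqref{eq:claim} and the maximum principle show that $U_n$ has no zeros in the closed disc. Moreover, on $\T$,
\[
\frac W{U_n}=t\Phi+O(t^3),\qquad\Phi:=\sum_{j=0}^n\beta_j(z^{n-j}-z^{n+1+j}).
\]
Set $g:=W/U_n+t(\cB-\Phi)$. Since $\spec(\cB-\Phi)\ge n+1$ and $g=t\cB+O(t^3)$ on $\T$, (iii) holds.
\end{IEEEproof}

\section{Scaled Terminal Costs}\label{sec:main}

We first give a condition on $\alpha$ that ensures stability, then show that it is nearly necessary, and finally replace $\Ps$ by a general Lyapunov terminal cost.

\subsection{The Closed Loop Is Stable}

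\begin{theorem}\label{thm:stable}
Let Assumption~\ref{ass} and \eqref{eq:terminal} hold. If $\gamma<\tau_N$, then $A-BK_N$ is Schur stable. If $\gamma<\tau(L_{n_x}+2)$, then $A-BK_N$ is Schur stable for every $N\ge1$.
\end{theorem}
\begin{IEEEproof}
Let $L=L_n$ in the first case and $L=L_{n_x}+2$ in the second. In the second case $L\ge13/4$, so $\gamma<1/2$ by \eqref{eq:tau}. Consider \eqref{eq:reduced} with $y=tw$ for $t\in[0,\gamma]$. The closed-loop matrix is continuous in $t$. It equals $A_{\mathrm s}$ at $t=0$ and $A-BK_N$ at $t=\gamma$. So it suffices to exclude eigenvalues $\zeta\in\T$.

By Lemmas~\ref{lem:eig} and~\ref{lem:structure}, such an eigenvalue gives a normalized $(p,q)\in\cE_t$ with $|q(\zeta)|\le t|p(\zeta)|$. Since $tL+\arctan t<\pi/2$, this implies
\[
|q(\zeta)|\le\cos(\pi/2-\arctan t)<\cos(tL),
\]
which contradicts Theorem~\ref{thm:angle}.
\end{IEEEproof}

\subsection{The Closed Loop Can Be Unstable}

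\begin{theorem}\label{thm:unstable}
There is an absolute constant $C_0$ with the following property. For every $N\ge1$ and every $\gamma>\tau_N+C_0\tau_N^3$ there is a minimum energy problem with $n_x=N$ for which, with the terminal cost \eqref{eq:segment}, $A-BK_N$ has a real eigenvalue greater than one.
\end{theorem}
\begin{IEEEproof}
Let $C_0=\max\{C_1,t_0^{-3}\cot t_0\}$ and $t=\min\{\tau_N,t_0\}$. Take $p,q,g$ from Lemma~\ref{lem:extremal}. Then $\|g\|_\infty<\gamma$ and
\begin{equation}\label{eq:over}
\pi/2<tL_n+\arctan\gamma<\pi.
\end{equation}
The upper bound holds since $tL_n<\pi/2$. The lower bound follows from the definition of $\tau_N$ if $t=\tau_N$, and from $\gamma>\cot t_0$ and $L_n\ge1$ otherwise.

Apply Schur's algorithm \cite{Schur} to $f_0=g/\gamma$:
\[
f_k=\frac{\rho_k+zf_{k+1}}{1+\rho_kzf_{k+1}},\qquad\rho_k=f_k(0)\in(-1,1).
\]
Replace $f_N$ by the constant $-1$ and run the recursion back to $k=0$. The result is a real Blaschke product $\tilde f$ of degree $N$, with $\tilde f(1)=-1$, which agrees with $f_0$ up to order $n$. Put $G(z):=-\gamma\tilde f(1/z)$. Then $G$ is stable, $|G|=\gamma$ on $\T$, and
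\[
G(1)=\gamma,\quad G(\infty)=-\frac{p(0)}{q(0)}\ne0,\quad\spec(p+G^*q)\ge n+1.
\]

Let $s:=q-Gp$. On $\T$ we have $\bar sq=1-\bar p(p+G^*q)$, and the last product has $\spec\ge1$. Since $\spec\bar s\ge-n$ and $q(0)>0$, comparing the lowest frequencies gives $\spec s\le0$ and $s(\infty)=1/q(0)>0$. In particular $(p,q)\in\cE$. On the other hand, \eqref{eq:over} gives
\[
s(1)=\cos(tL_n)-\gamma\sin(tL_n)<0.
\]
So $s(\lambda)=0$ for some real $\lambda>1$. By Lemma~\ref{lem:eig}, $\lambda$ is a closed-loop eigenvalue for \eqref{eq:reduced}, for every Schur stable realization of $G$.

It remains to obtain $G$ from a minimum energy problem. The function $G$ has exactly $N$ zeros, all in $1<|z|<\infty$. Choose a real controllable single-input pair $(A,B)$ of order $N$ such that these zeros are the eigenvalues of $A$. In Lemma~\ref{lem:reduction}, with $\ell=u^2$ and $\Lambda=-\Pa=0$, the only nonzero component of $w$ is $u$. Its transfer function is
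\[
\Theta(z)=R_{\mathrm s}^{-1/2}\,\frac{\det(zI-A)}{\det(zI-A_{\mathrm s})}.
\]
The real rational function $G/(\gamma\Theta)$ has modulus one on $\T$, and it has no zeros or poles in $|z|\ge1$, including infinity. Hence $G=\pm\gamma\Theta$. The sign does not affect \eqref{eq:reduced}, so $\lambda$ is an eigenvalue of $A-BK_N$.
\end{IEEEproof}

The two theorems together answer the question of the introduction.

\begin{Corollary}\label{cor:margin}
As $N\to\infty$ and $d\to\infty$,
\begin{align*}
1-\alpha_N&=\frac{\pi^2}{4(1+L_{N-1})^2}+O(\log^{-4}N)\sim\frac{\pi^4}{4\log^2N},\\
1-\bar\alpha_d&=\frac{\pi^4}{4\log^2d}+O(\log^{-3}d).
\end{align*}
Both formulas remain true if only minimum energy problems and the terminal costs \eqref{eq:segment} are admitted.
\end{Corollary}
\begin{IEEEproof}
The value of $\gamma$ belonging to $\alpha_N$ lies in $[\tau_N,\tau_N+C_0\tau_N^3]$. The value belonging to $\bar\alpha_d$ lies in $[\tau(L_d+2),\tau_d+C_0\tau_d^3]$. Now use \eqref{eq:tau} and $1-\alpha=\gamma^2+O(\gamma^4)$.
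\end{IEEEproof}

The same proofs give a small-gain theorem for predictive control of stable plants without a terminal cost.

\begin{Corollary}\label{cor:smallgain}
For a Schur stable plant with transfer function $G$ from $v$ to $y$, unconstrained receding horizon control with the cost $\sum_{k=0}^{N-1}(|y_k|^2+\varrho|v_k|^2)$, $\varrho>0$, is stabilizing if
\[
\varrho\ge\tfrac4{\pi^2}(1+L_{N-1})^2\,\|G\|_\infty^2.
\]
The factor in front of $\|G\|_\infty^2$ is optimal up to an additive constant independent of $N$.
\end{Corollary}
\begin{IEEEproof}
This is \eqref{eq:reduced} for $G/\sqrt\varrho$, whose norm is less than $\tau_N$ by \eqref{eq:tau}. The proof of Theorem~\ref{thm:stable} applies, since it only needs $\|\Theta\|_\infty\le1$. The proof of Theorem~\ref{thm:unstable} gives a counterexample for every factor below $(\tau_N+C_0\tau_N^3)^{-2}=\frac4{\pi^2}(1+L_{N-1})^2+O(1)$.
\end{IEEEproof}

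\subsection{General Lyapunov Terminal Costs}

Call a symmetric $\PL$ a \emph{Lyapunov terminal cost} if there is $K_{\mathrm L}$ such that $A_{\mathrm L}=A-BK_{\mathrm L}$ is Schur stable and, for all $x$,
\begin{equation}\label{eq:clf}
\ell(x,-K_{\mathrm L}x)+x^\top A_{\mathrm L}^\top\PL A_{\mathrm L}x\le x^\top\PL x.
\end{equation}
The matrix $\Ps$ is one example. Over the whole class, the margin decays much faster.

\begin{theorem}\label{thm:clf}
Let Assumption~\ref{ass} hold, let $\PL$ be a Lyapunov terminal cost, and let $\Pf=\alpha\PL-(1-\alpha)\Lambda$ with $H_\Lambda\succeq0$. If $N/(N+1)<\alpha\le1$, then $A-BK_N$ is Schur stable. For every $0<\alpha<N/(N+1)$ there are such data, with $n_x=N$, $n_u=1$, $H\succ0$ and $\Lambda=0$, for which $A-BK_N$ has a real eigenvalue greater than one.
\end{theorem}
\begin{IEEEproof}
Rotation by $\Lambda$ adds $\Lambda$ to $\Ps$, $\PL$ and $\Pf$, and leaves $K_N$ unchanged. So we may assume $\Lambda=0$ and $\ell=|y|^2$, with $y$ linear in $(x,u)$. Summing \eqref{eq:dare} and \eqref{eq:clf} along the two stable closed loops gives $\PL\succeq\Ps\succeq0$. Hence $J\ge0$, and $J$ is strictly convex in $\mathbf u$ by Lemma~\ref{lem:reduction}.

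Suppose that $(A-BK_N)x_0=\lambda x_0$ with $x_0\ne0$ and $|\lambda|\ge1$, and extend all quadratic forms to Hermitian ones. Let $\mathbf u$ be optimal for $x_0$, with cost $V$. Append $u_N=-K_{\mathrm L}x_N$, and put $\tilde{\mathbf u}=(u_1,\dots,u_N)$ and $\delta=\tilde{\mathbf u}-\lambda\mathbf u$. Since $\lambda\mathbf u$ is optimal for $x_1=\lambda x_0$, \eqref{eq:clf} gives
\[
|\lambda|^2V+J(0,\delta)=J(x_1,\tilde{\mathbf u})\le V-|y_0|^2+(1-\alpha)|y_N|^2.
\]
If $\alpha=1$, this forces $\delta=0$. If $|\lambda|=1$, then
\[
|y_0|^2+J(0,\delta)\ge|y_0|^2+\sum_{k=0}^{N-1}|y_{k+1}-\lambda y_k|^2\ge\frac{|y_N|^2}{N+1},
\]
so $\alpha>N/(N+1)$ forces $y_N=0$ and again $\delta=0$. But $\delta=0$ implies $x_{k+1}=\lambda x_k$ for $k\le N$. Then $A_{\mathrm L}x_N=\lambda x_N\ne0$, which is impossible. Thus the closed loop is stable at $\alpha=1$, and no eigenvalue reaches $\T$ while $\alpha>N/(N+1)$. The first claim follows by continuity.

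For the second claim, let $0<\rho<1$ and consider the stable system with state $x_k=(u_{k-1},\dots,u_{k-N+1},\xi_k)$,
\begin{align*}
\xi_{k+1}&=\rho\xi_k+(1-\rho)u_{k-N+1},\\
y_k&=(N+1)\xi_k-(u_k+\dots+u_{k-N+1}),
\end{align*}
and $\ell=y^2$. Let $x^\top\PL x$ be the infinite-horizon cost of the zero input, plus $\mu$ times the sum of the squares of the first $N-1$ components of $x$. Then \eqref{eq:clf} holds with $K_{\mathrm L}=0$ for all $\mu\ge0$, and $J$ is strictly convex in $\mathbf u$.

Start at $x^\circ=(1,\dots,1)^\top=(I-A)^{-1}B$. As $\mu\to\infty$, the optimal input converges to the minimizer subject to $u_1=\dots=u_{N-1}=0$. Under this restriction, and with zero input afterwards, the cost is $\sum_{k<N}y_k^2+\alpha\sum_{k\ge N}y_k^2$. For $u_0=1$ we have $y_k=k+1$ for $k<N$ and $y_k=(N+1)\rho^{k-N}$ for $k\ge N$. The derivative of the cost with respect to $u_0$ at this point is
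\[
-N(N+1)+2\alpha(N+1)^2/(1+\rho),
\]
which is negative for $\rho$ close to one. So $-K_Nx^\circ>1$ for large $\mu$, and
\[
\det(I-A+BK_N)=(1-\rho)(1+K_Nx^\circ)<0.
\]
This gives a real eigenvalue greater than one. Finally, add $\epsilon I$ to $H$ and $\epsilon\sum_{k\ge0}(A^k)^\top A^k$ to $\PL$. This makes $H\succ0$ and preserves \eqref{eq:clf}, and the determinant stays negative for small $\epsilon>0$.
\end{IEEEproof}

\begin{Remark}
Taking $\PL=\Ps$ gives $\alpha_1\le1/2$. For the scalar minimum energy problem with $A>1$, $B=1$ and $N=1$, the closed-loop eigenvalue is $A/(1+\alpha(A^2-1))$. It exceeds one when $\alpha<1/(1+A)$. Hence $\alpha_1=1/2$.
\end{Remark}

\section{Relation With Known Results}\label{sec:known}

\subsection{Stability Conditions for Receding Horizon Control}

The closest work is \cite{ZG}, with its nonlinear companion \cite{GZ}. We take from it the setting, the use of rotations and the segment \eqref{eq:segment}. There the plant is fixed and the horizon tends to infinity. Theorem~\ref{thm:unstable} shows that, for every $\alpha<1$, the required horizon cannot be chosen uniformly in the plant. Theorem~\ref{thm:stable} identifies a part of the segment, depending only on $n_x$, on which every horizon works.

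It has long been known that a Riccati iteration can pass from a stabilizing gain to a destabilizing one \cite{BGPK}. It is also known that a Lyapunov terminal cost may be scaled up \cite{Limon}. Our results quantify how far it may be scaled down. The shifted input sequence in the proof of Theorem~\ref{thm:clf} is the standard one \cite{Mayne}.

Terminal costs that only approximately satisfy the decrease condition are analyzed in \cite{KZG}. Terminal costs close to $\Ps$ are analyzed in \cite{Shi}. These works allow input constraints or model errors, which we do not. Their conditions involve controllability and detectability constants or norms of the problem data, whereas ours involve only $N$ or $n_x$. Worst-case properties of finite-horizon gains over classes of norm-bounded plants are studied in \cite{PEP}.

For stable plants, \cite[Remark 4]{KZG} derives an input weight that works for every horizon from an exponential input-to-state Lyapunov function. Corollary~\ref{cor:smallgain} shows that no such weight can be derived from the $H_\infty$ norm alone, and gives the growth in $N$ that is needed.

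\subsection{Bounded Power Series and Nonlinear Fourier Analysis}

The kernel $\kappa_n$, the constants $L_n$ and the function $\cB$ are Landau's \cite{Landau}. The polynomial $\Phi$ is modelled on Fej\'er's classical construction of divergent Fourier series.

In the scalar case, polynomial pairs with $|p|^2+|q|^2=1$ and the recursion in Lemma~\ref{lem:extremal} belong to the $SU(2)$ nonlinear Fourier transform \cite{Tsai}, which also underlies quantum signal processing \cite{AMT}. Recovering such pairs by inverting the identity plus a skew-adjoint operator, as in Lemma~\ref{lem:structure}, is an idea used in \cite{ALMTW}. In that language, Theorem~\ref{thm:angle} bounds the partial products of a nonlinear Fourier series, and Lemma~\ref{lem:extremal} shows that bound (a) is sharp up to a factor $1+O(\gamma^2)$. We do not know of a published version of these two estimates.

\section{Numerical Results}\label{sec:num}

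Consider the second-order system of Example~\ref{ex:energy}, with eigenvalues $a_1=1.1$ and $a_2=-2$. The inverse of $\Ps$ has entries $1/(a_ia_j-1)$. The inverses $Z_k$ of the Riccati iterates satisfy $Z_0=2\Ps^{-1}$ and
\begin{align*}
Z_{k+1}&=A^{-1}(Z_k+BB^\top)A^{-\top},\\
K_{k+1}&=B^\top(Z_k+BB^\top)^{-1}A.
\end{align*}
This gives the following rounded values.
\begin{center}
\begin{tabular}{c|c|c}
$N$&$K_N$&eigenvalues of $A-BK_N$\\\hline
1&$(0.0817,\,-1.1666)$&$0.965,\ -0.780$\\
2&$(0.0495,\,-1.3591)$&$1.010,\ -0.600$\\
3&$(0.0681,\,-1.4200)$&$0.970,\ -0.518$
\end{tabular}
\end{center}
So the midpoint of $\Pa$ and $\Ps$ can fail at a horizon longer than the shortest stabilizing one, although the Riccati iteration is monotone.

The next table lists, again rounded, the values of $\alpha$ above which stability is guaranteed by Theorem~\ref{thm:stable} for $\Ps$, and by Theorem~\ref{thm:clf} for a general Lyapunov terminal cost.
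\begin{center}
\begin{tabular}{c|cccc}
$N$&2&10&100&1000\\\hline
$L_{N-1}$&1.250&1.791&2.531&3.265\\
$1/(1+\tau_N^2)$&0.643&0.747&0.830&0.878\\
$N/(N+1)$&0.667&0.909&0.990&0.999
\end{tabular}
\end{center}

\section{Conclusions}\label{sec:concl}

For unconstrained, stabilizable and strictly pre-dissipative linear quadratic problems, the gain margin of the Riccati terminal cost is governed by Landau's constants. It decays like the inverse square of the logarithm of the horizon, or of the plant order. Single-input minimum energy problems, with terminal costs between $\Pa$ and $\Ps$, are asymptotically the worst case. For general quadratic Lyapunov terminal costs the margin is exactly $1/(N+1)$. We have not computed the constant $C_0$, and the exact value of $\alpha_N$ for $N\ge2$ remains open.

\begin{thebibliography}{99}

\bibitem{Mayne} D.~Q. Mayne, J.~B. Rawlings, C.~V. Rao, and P.~O.~M. Scokaert, ``Constrained model predictive control: Stability and optimality,'' \emph{Automatica}, vol.~36, pp. 789--814, 2000.

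\bibitem{KZG} J.~K\"ohler, M.~N. Zeilinger, and L.~Gr\"une, ``Stability and performance analysis of NMPC: Detectable stage costs and general terminal costs,'' \emph{IEEE Trans. Autom. Control}, vol.~68, 2023. arXiv:2110.11021.

\bibitem{ZG} M.~Zanon and L.~Gr\"une, ``Stabilization of strictly pre-dissipative receding horizon linear quadratic control by terminal costs,'' \emph{Automatica}, vol.~187, art. 112871, 2026. Section numbers refer to arXiv:2501.03691, January 2025.

\bibitem{Landau} E.~Landau, ``Absch\"atzung der Koeffizientensumme einer Potenzreihe,'' \emph{Arch. Math. Phys. (3)}, vol.~21, pp. 42--50 and 250--255, 1913.

\bibitem{AM} B.~D.~O. Anderson and J.~B. Moore, \emph{Optimal Control: Linear Quadratic Methods}. Prentice Hall, 1990.

\bibitem{Schur} I.~Schur, ``\"Uber Potenzreihen, die im Innern des Einheitskreises beschr\"ankt sind,'' \emph{J. Reine Angew. Math.}, vol.~147, pp. 205--232, 1917.

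\bibitem{GZ} L.~Gr\"une and M.~Zanon, ``Stabilization of strictly pre-dissipative nonlinear receding horizon control by terminal costs,'' \emph{Automatica}, vol.~187, art. 112870, 2026.

\bibitem{BGPK} R.~R. Bitmead, M.~R. Gevers, I.~R. Petersen, and R.~J. Kaye, ``Monotonicity and stabilizability properties of solutions of the Riccati difference equation: Propositions, lemmas, theorems, fallacious conjectures and counterexamples,'' \emph{Systems Control Lett.}, vol.~5, pp. 309--315, 1985.

\bibitem{Limon} D.~Limon, T.~Alamo, F.~Salas, and E.~F. Camacho, ``On the stability of constrained MPC without terminal constraint,'' \emph{IEEE Trans. Autom. Control}, vol.~51, pp. 832--836, 2006.

\bibitem{Shi} S.~Shi, A.~Tsiamis, and B.~De~Schutter, ``Suboptimality analysis of receding horizon quadratic control with unknown linear systems and its applications in learning-based control,'' arXiv:2301.07876.

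\bibitem{PEP} ``Performance estimation reveals worst-case limitations of finite-horizon LQR,'' arXiv:2612.24277, 2026.

\bibitem{Tsai} Y.-J. Tsai, ``$SU(2)$ non-linear Fourier transform,'' Ph.D. dissertation, University of California, Los Angeles, 2005.

\bibitem{AMT} M.~Alexis, G.~Mnatsakanyan, and C.~Thiele, ``Quantum signal processing and nonlinear Fourier analysis,'' \emph{Rev. Mat. Complut.}, vol.~37, pp. 655--694, 2024.

\bibitem{ALMTW} M.~Alexis, L.~Lin, G.~Mnatsakanyan, C.~Thiele, and J.~Wang, ``Infinite quantum signal processing for arbitrary Szeg\H{o} functions,'' \emph{Comm. Pure Appl. Math.}, vol.~79, pp. 123--174, 2026.

\end{thebibliography}

\end{document}
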